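# Optimal Membership Inference Bounds for Sampled Gaussian Mechanisms by Direct Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A membership inference (MI) attack tries to tell whether a given record was used to train a model. Mahloujifar, Sablayrolles, Cormode and Jha determined the largest advantage such an attack can have against an adaptive composition of sampled Gaussian mechanisms, such as DP-SGD. It is the total variation distance between a Gaussian and an explicit mixture of Gaussians. We give a short proof of their theorem. A three-line simulator turns these two distributions into the two possible training transcripts, and its correctness reduces to adding two covariance matrices. The proof uses no composition theorem, no subsampling lemma and no Gaussian integral. It holds in every dimension and allows the parameters to vary between steps.

## 1 Introduction

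DP-SGD [Abadi et al., 2016] protects training data by repeatedly sampling a batch, summing its clipped gradients and adding Gaussian noise. Membership inference [Shokri et al., 2017, Yeom et al., 2018] gives a concrete test of this protection: how well can an adversary detect one extra record?

Mahloujifar et al. [2022] showed that the worst case is a very plain one. In each step the adversary sees a single number, a noisy indicator of whether the record was sampled. High dimension, the other records and adaptivity give the adversary nothing more. The proofs we know remove these complications in stages, first comparing divergences for one step and then showing that the comparison survives composition. This suggests a question:

*Can the whole training transcript be generated directly from the noisy indicators?*

If so, any attack on the transcript is also an attack on the indicators, and the bound follows.

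**Our contributions:**

- **A direct proof of the optimal bound.** We write down such a simulator and verify it in one paragraph. This proves the main theorem of Mahloujifar et al. (Theorem 6 of the arXiv version) for arbitrary queries of bounded sensitivity, with step-dependent sensitivities, noise levels and sampling rates.
- **One argument for all versions.** Their bound without sampling is a special case. Their bound for non-uniform priors follows from the same simulator, in a sharp form (Appendix A).

The theorem and the Gaussian identity we use are both known. What we contribute is the shorter route from one to the other.

## 2 Background

We fix the definitions used in the proof and then review earlier proofs.

### 2.1 Total variation

The total variation distance is $\mathbf{TV}(P,Q)=\sup_{\mathcal A}\,\big(P(\mathcal A)-Q(\mathcal A)\big)$. When $P$ and $Q$ have densities, which we denote by the same letters, it equals $\int (P-Q)_+$.

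**Post-processing.** Every randomized map $K$ satisfies

$$\mathbf{TV}(K(P),K(Q))\le \mathbf{TV}(P,Q). \tag{1}$$

Indeed, for any event $\mathcal A$, the function $g(w)=\Pr[K(w)\in\mathcal A]$ takes values in $[0,1]$, so $\int g\,(P-Q)\le\int(P-Q)_+$.

### 2.2 Sampled Gaussian mechanisms

We write $\mathcal N(m,\Sigma)$ for the Gaussian with mean $m$ and positive semidefinite, possibly singular, covariance $\Sigma$. A *$q$-sample* of a dataset keeps each record independently with probability $q$.

Fix $r_t>0$, $\sigma_t>0$ and $q_t\in[0,1]$ for $t=1,\dots,T$. An *adaptive composition of sampled Gaussian mechanisms* $M$ outputs a transcript $(s_1,\dots,s_T)$. At step $t$ it draws a fresh $q_t$-sample $S$ of its dataset and releases

$$s_t\sim\mathcal N\big(f_t(s_{<t},S),\ \sigma_t^2 I_d\big). \tag{2}$$

The queries $f_t$ are arbitrary measurable $\mathbb R^d$-valued functions with $L_2$ sensitivity $r_t$. That is, for all histories $s_{<t}$, batches $S$ and records $z$,

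$$\|f_t(s_{<t},S\cup\{z\})-f_t(s_{<t},S)\|_2\le r_t. \tag{3}$$

In DP-SGD, $f_t$ is the sum of the clipped gradients at the model determined by $s_{<t}$. Data-independent coins, such as a random initialization, may be treated as fixed, since the bound will hold for each of their values.

### 2.3 Earlier proofs

**Comparing divergences.** Mahloujifar et al. [2022] work with a family of weighted distances $\mathbf{TV}_a$. They differentiate an expression in error functions to show that $\mathbf{TV}_a$ between Gaussians grows with the distance between the means. They then derive a subsampling identity and run a hybrid argument that replaces and reorders the steps.

The bound also follows from the theory of trade-off functions [Dong et al., 2019] or of dominating pairs [Zhu et al., 2022]. That route combines an analysis of one Gaussian step, a subsampling theorem and an adaptive composition theorem. Choquette-Choo et al. [2024, Lemma 4.5] treat more general Gaussian mixtures, using a monotonicity lemma, an inequality for sums of exponentials and a backward induction.

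**Simulation.** Comparing experiments by simulating one from the other goes back to Blackwell [1953], and Hansen and Torgersen [1974] studied the linear Gaussian case. Kairouz et al. [2015] used simulation to obtain optimal composition for differential privacy. Two works are closest to ours, and we borrow from both.

- Mironov et al. [2019, Theorem 4] reduce the Rényi divergence of a *single* sampled Gaussian step to one dimension. They condition on the batch of the other records, apply quasi-convexity, translate, rotate, discard coordinates, rescale and add noise. We keep their conditioning and their idea of adding noise.
- Smith and Thakurta [2022] prove fully adaptive composition for Gaussian differential privacy with an online simulator. They add noise of covariance $I-mm^\top$ across *time steps*, where $m$ is the vector of privacy budgets. They do not treat sampling.

We use the same rank-one covariance correction in the *output space* of each query, and let the simulator draw the batch of the other records. One formula then deals with dimension, sensitivity, sampling and adaptivity together.

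## 3 Membership inference and total variation

We use the add/remove security game of Mahloujifar et al. [2022].

1. The adversary chooses a dataset $D$ and a further record $z$. Put $D_0=D$ and $D_1=D\cup\{z\}$.
2. The challenger draws a uniform bit $b$ and reveals the entire transcript of $M(D_b)$.
3. The adversary outputs a guess $b'$.

Let $X_b$ be the distribution of the transcript of $M(D_b)$. The adversary's advantage is

$$2\Pr[b'=b]-1=\Pr[b'=1\mid b=1]-\Pr[b'=1\mid b=0].$$

By (1) and the definition of $\mathbf{TV}$, the best guessing rule has advantage $\mathbf{TV}(X_0,X_1)$. The optimal advantage is therefore $\mathbf{Adv}(M)=\sup_{D,z}\mathbf{TV}(X_0,X_1)$. An adversary who sees only the final model can do no better.

## 4 Membership inference bounds by simulation

We first show how to turn a noisy scalar into a noisy vector without knowing its mean. The simulator does this once per step.

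### 4.1 Warm up: One step without sampling

Let $v\in\mathbb R^d$ satisfy $\|v\|_2\le1$. The matrix $I_d-vv^\top$ is positive semidefinite, because $\langle v,x\rangle^2\le\|x\|_2^2$ for all $x$. If $W\sim\mathcal N(m,\sigma^2)$ and $G\sim\mathcal N\big(0,\sigma^2(I_d-vv^\top)\big)$ are independent, then

$$Wv+G\ \sim\ \mathcal N\big(mv,\ \sigma^2vv^\top+\sigma^2(I_d-vv^\top)\big)=\mathcal N(mv,\ \sigma^2I_d). \tag{4}$$

The map $W\mapsto Wv+G$ does not depend on $m$. We can therefore apply it when $m$ encodes the secret of whether $z$ is in the batch.

### 4.2 With sampling and adaptivity

**Notation.** Let $B_t\sim\mathrm{Bernoulli}(q_t)$ and $\xi_t\sim\mathcal N(0,\sigma_t^2)$, for $t=1,\dots,T$, all be independent. For $b\in\{0,1\}$, let $P_b$ be the distribution of the vector $W\in\mathbb R^T$ with coordinates

$$W_t=b\,B_t\,r_t+\xi_t. \tag{5}$$

For constant parameters, $P_0$ and $P_1$ are the distributions that Mahloujifar et al. write as $\mathcal N(0^T,\sigma)$ and $\mathcal N(r\cdot B(q)^T,\sigma)$.

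**Theorem 1** (Mahloujifar et al., 2022). *Every adaptive composition $M$ of sampled Gaussian mechanisms with parameters $(r_t,\sigma_t,q_t)_{t\le T}$ satisfies*

$$\mathbf{Adv}(M)\le\mathbf{TV}(P_0,P_1),$$

*and some such $M$ attains equality.*

*Proof.* Fix $D$ and $z$. Consider the following randomized map, which does not depend on $b$.

> **Simulator** $K(W_1,\dots,W_T)$. For $t=1,\dots,T$, using fresh randomness:
>
> 1. Draw a $q_t$-sample $S_t$ of $D$.
> 2. Set $u_t=f_t(s_{<t},S_t)$ and $v_t=\big(f_t(s_{<t},S_t\cup\{z\})-u_t\big)/r_t$.
> 3. Draw $G_t\sim\mathcal N\big(0,\sigma_t^2(I_d-v_tv_t^\top)\big)$ and output $s_t=u_t+W_tv_t+G_t$.

By (3) we have $\|v_t\|_2\le1$, so the last line is well defined.

Fix $b$ and run $K$ on the vector (5). Let $S_t'$ be $S_t\cup\{z\}$ if $bB_t=1$, and $S_t$ otherwise. The history $s_{<t}$ uses only $W_1,\dots,W_{t-1}$ and the simulator's earlier coins, so $s_{<t}$, $S_t$, $B_t$ and $\xi_t$ are mutually independent. In particular, $S'_t$ is a $q_t$-sample of $D_b$ that is independent of $s_{<t}$. Now condition on $(s_{<t},S_t,B_t)$. This fixes $u_t$ and $v_t$, and leaves $W_t\sim\mathcal N(bB_tr_t,\sigma_t^2)$ independent of $G_t$. By (4),

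$$s_t\ \sim\ \mathcal N\big(u_t+bB_tr_tv_t,\ \sigma_t^2I_d\big)=\mathcal N\big(f_t(s_{<t},S'_t),\ \sigma_t^2I_d\big).$$

This is exactly the rule (2) by which $M(D_b)$ extends its history. Hence $K(P_b)=X_b$ for both values of $b$, and (1) gives $\mathbf{TV}(X_0,X_1)\le\mathbf{TV}(P_0,P_1)$.

For equality, fix a record $z\notin D$ and take $d=1$ and $f_t(s_{<t},S)=r_t\mathbf 1[z\in S]$. Then $X_b=P_b$. $\square$

The bound without sampling, Theorem 5 of the arXiv version of Mahloujifar et al., is the case $q_t=1$.

**Corollary 2.** *The MI advantage against $T$ adaptive Gaussian mechanisms with sensitivity $r$ and standard deviation $\sigma$ is at most $\mathbf{TV}\big(\mathcal N(0,\sigma^2),\mathcal N(r\sqrt T,\sigma^2)\big)$.*

*Proof.* Here $P_b=\mathcal N(br\mathbf 1,\sigma^2I_T)$. Identity (4) with $v=\mathbf 1/\sqrt T$ produces $P_b$ from $\mathcal N(br\sqrt T,\sigma^2)$ by a map that does not depend on $b$. Apply Theorem 1 and (1). $\square$

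**Remark 3.** Total variation enters the upper bound only through (1). The identities $K(P_b)=X_b$ give the same comparison, in both directions, for every divergence that cannot increase under post-processing. In particular, they recover the known fact that the $(\epsilon,\delta)$ and Rényi privacy guarantees of DP-SGD can be computed from the pair $(P_0,P_1)$.

## 5 Conclusion

Someone who knows $D$ and $z$ can reproduce the distribution of the entire DP-SGD transcript from one noisy participation indicator per step. The optimal membership inference bound is the post-processing inequality applied to this simulation. Sampling needs no separate lemma, because the same map works whether or not $z$ was sampled. Adaptivity needs no composition theorem, because the simulator generates the history on which the next query depends.

## A Non-uniform priors

A longer version of the paper of Mahloujifar et al. also considers the game with $\Pr[b=1]=p$. There the advantage is $2\Pr[b'=b]-2\max(p,1-p)$, and we write $\mathbf{Adv}(M,p)$ for its supremum over adversaries.

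**Theorem 4.** *In the setting of Theorem 1,*

$$\mathbf{Adv}(M,p)\le\int\big|(1-p)P_0-pP_1\big|\;-\;|1-2p|,$$

*and some $M$ attains equality.*

*Proof.* Running $K$ and then a guessing rule for $(X_0,X_1)$ gives a guessing rule for $(P_0,P_1)$ with the same success probability. The best success probability for $(P_0,P_1)$ is

$$\int\max\big((1-p)P_0,\ pP_1\big)=\frac12+\frac12\int\big|(1-p)P_0-pP_1\big|.$$

Double this and subtract $2\max(p,1-p)=1+|1-2p|$. The example with $X_b=P_b$ from Theorem 1 gives equality. $\square$

With $\mathbf{TV}_a(P,Q)=\frac12\int|P-aQ|$ and $p<1/2$, this bound reads

$$2(1-p)\,\mathbf{TV}_{p/(1-p)}(P_0,P_1)-(1-2p).$$

Theorem 18 of the longer version has $+(1-2p)$ as its last term, so Theorem 4 implies it.
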